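# Lossless Representation of Generic Horizon Videos by Linear Splines over Pixel Tetrahedralizations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many significant pixels a linear spline needs to reproduce every sample of a video of resolution $n\times n\times n$. The video consists of two affine pieces, separated by the graph of an $\alpha$-Hölder smooth function, $1<\alpha\le2$. In the worst case, at least order $n^2$ pixels are needed. On average over sub-pixel shifts of the graph, $\mathcal O(n^{6/(\alpha+2)})$ pixels suffice for conformal tetrahedralizations, and this order is optimal for the Hölder class. Delaunay tetrahedralizations attain the same bound on average over small tilts. If the graph is twice continuously differentiable with nonvanishing Gaussian curvature, of either sign, they need only $\mathcal O(n^{3/2})$ pixels without any averaging.**

## I. Introduction

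Adaptive thinning [5], [7] represents an image or a video by a small set of *significant pixels*, from which the decoder builds a linear spline over their Delaunay triangulation. The approximation theory of this method has been developed for horizon functions, by Demaret and Iske [6] for images and by Iske and Wagner [9] for videos.

In [9], the vertices are introduced as pixel positions. The construction, however, places them freely on the two walls of a thin corridor around the horizon. For $N$ cells, the interpolation estimate in [9, Lemma 1] yields a corridor of width $\mathcal O(N^{-\alpha/2})$. On a grid of spacing $1/n$, this is less than one pixel once $N\gg n^{2/\alpha}$. The continuous theory says nothing about what happens next, although the error at the pixels must eventually vanish. So we ask: *how many significant pixels are needed to reproduce a sampled horizon function exactly?*

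The closest results known to us concern convex sets. By Andrews' theorem [1], the convex hull of any set of pixels has $\mathcal O(n^{3/2})$ vertices. Bárány and Larman [2] showed that this order is attained by balls, and further properties of such hulls are studied in [11]. Exactly reversible polyhedral models of non-convex voxel sets have been investigated algorithmically, see e.g. [14]. We know of no subquadratic bound for general non-convex horizons, and of none for Delaunay splines even in the convex case.

In this paper, we show that the answer for generic horizons of smoothness $\alpha\in(1,2]$ is governed by the exponent
$$\gamma=\frac6{\alpha+2}\in[3/2,2).$$
For conformal tetrahedralizations, $\mathcal O(n^\gamma)$ pixels suffice on average over sub-pixel shifts, and this is sharp for the Hölder class. For Delaunay tetrahedralizations, the same bound holds on average over tilts whose size may tend to zero. This is sharp for the class up to a logarithm. For twice continuously differentiable horizons with nonvanishing Gaussian curvature, we obtain $\mathcal O(n^{3/2})$ for every $n$. Thus the order in Andrews' bound extends to saddles and survives the Delaunay constraint. Some genericity is necessary, since there are horizons with bounded second derivatives that require $n^2/4$ pixels.

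Section II fixes notation and recalls two facts about lattice points. Section III contains the constructions, which do not rely on the error estimates of [9]. Section IV gives the lower bounds.

## II. Linear Splines over Pixel Tetrahedralizations

We work in pixel units. For $n\ge2$, let
$$Q=[0,n]^2,\qquad\Omega=[0,n]^3,\qquad X=\Omega\cap\mathbb Z^3.$$
The elements of $X$ are the *pixels*. We write $x=(x',x_3)$ with $x'\in\mathbb R^2$.

All tetrahedralizations are conformal (face-to-face), cover $\Omega$, and have a vertex set $Y\subset X$. Their *simplices* are their faces of all dimensions. The *carrier* of a point is the simplex containing it in its relative interior. A tetrahedralization is *lossless* for a function on $X$ if the linear spline interpolating the function at $Y$ agrees with it on all of $X$.

In a *Delaunay* tetrahedralization, the open circumballs of the tetrahedra contain no point of $Y$. Pixels are often co-spherical, so we fix an arbitrary rule that selects one Delaunay tetrahedralization for each $Y$.

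The first fact we need is due to Pikhurko [12, Theorem 2].

*Lemma 1:* Let $\kappa=15^{-16}/8$. If the relative interior of a simplex with vertices in $\mathbb Z^3$ contains a lattice point, then it contains one whose barycentric coordinates are all at least $\kappa$. □

The second is Khinchine's flatness theorem, see [10].

*Lemma 2:* There is an absolute constant $\omega\ge1$ with the following property. For every convex body $W\subset\mathbb R^3$ without lattice points, there is $k\in\mathbb Z^3\setminus\{0\}$ such that $\max_{x\in W}k\cdot x-\min_{x\in W}k\cdot x\le\omega$. □

## III. Lossless Representation of Horizon Functions

We use the horizon functions of [9], with explicit bounds on the horizon.

*Definition 1:* For $\alpha\in(1,2]$ and $B\ge2$, let $\mathcal G_\alpha(B)$ consist of all differentiable $g:[0,1]^2\to[1/B,1-1/B]$ satisfying
$$|\nabla g|\le B,\qquad|\nabla g(\xi)-\nabla g(\eta)|\le B|\xi-\eta|^{\alpha-1}.$$
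The *horizon* is the graph of $G(\xi)=n\,g(\xi/n)$ over $Q$. A point $x\in\Omega$ is *lower* if $x_3\le G(x')$, and *upper* otherwise. Given affine functions $p,q$, the *horizon function* $f$ equals $p(x/n)$ at lower points and $q(x/n)$ at upper points. □

We keep $p,q$ fixed. Let $N_n(g)$ be the least number of vertices of a lossless tetrahedralization for $f$, and let $D_n(g)\ge N_n(g)$ be the least number for a Delaunay tetrahedralization.

Unless stated otherwise, constants $C,c>0$ depend only on $\alpha$ and $B$. Since $Y=X$ is always lossless, we may assume that $n$ is large. The basic length scale is $\ell=n^{(\alpha-1)/(\alpha+2)}$, which satisfies
$$n^{1-\alpha}=\ell^{-\alpha-2},\qquad \ell^4\le n,\qquad n^2/\ell^2=n^\gamma.\tag{1}$$

### A. Representation over Conformal Tetrahedralizations

We cut the pixel set into convex pieces, each on one side of the horizon, and keep the extreme points of each piece. The next lemma shows that the gaps between the pieces require no further vertices.

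*Lemma 3:* Let $X_1,\dots,X_m$ arise from $X$ by repeatedly splitting one part into two subsets that are strictly separated by a plane. Suppose each $X_i$ consists only of lower or only of upper pixels. Then the vertices of the polytopes $\operatorname{conv}X_i$ form the vertex set of a lossless tetrahedralization.

*Proof:* We claim that there are heights $h:X\to\mathbb R$ and affine functions $a_i$ with $a_i=h$ on $X_i$ and $a_i<h$ on $X\setminus X_i$. For a single part, this is trivial. Otherwise, let the first split be $X^-\cup X^+$, where an affine function $\lambda$ is negative on $X^-$ and positive on $X^+$. Apply induction to both sets, and add $M\lambda$ to the heights and affine functions belonging to $X^+$. For large $M$, the claim follows.

Hence each $\operatorname{conv}X_i$ is a face of the regular subdivision of $\Omega$ induced by $h$. Every vertex of this subdivision belongs to some $X_i$, and is therefore a vertex of $\operatorname{conv}X_i$. A pulling refinement [4] tetrahedralizes the subdivision without new vertices. The carrier of a pixel in $X_i$ then has its vertices in $X_i$, where $f$ agrees with one affine function. ■

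We apply this to the shifted horizon $G+\theta$, where $0\le\theta\le1$. Choose integers $j_0\le J$ with $\ell\le2^{j_0}<2\ell$ and $n<2^J\le2n$. For $j_0\le j\le J$, divide $Q\cap\mathbb Z^2$ into dyadic blocks $S$ of $2^j\times2^j$ points, truncated at the boundary. Let $a_S$ be the first-order Taylor polynomial of $G$ at a point of $S$. Then
$$|G-a_S|\le e_j:=2B\,n^{1-\alpha}2^{j\alpha}\quad\text{on }S.$$
The *slab* of $S$ is
$$X_S=\{x\in X:\ x'\in S,\ |x_3-\theta-a_S(x')|\le3e_j\}.$$
The slab at level $J$ is $X$. Since $4e_j+e_{j+1}\le3e_{j+1}$, every other slab lies in the slab of its parent block.

Starting from $X$, we split each slab by vertical planes according to the children $S$ of its block. From each part, we cut off the pixels above $X_S$ and those below $X_S$. We call these two sets the *pieces* of $S$, and continue with $X_S$. Finally, we split the slabs at level $j_0$ into single pixels. The resulting partition satisfies the assumptions of Lemma 3.

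*Theorem 1:* For $\alpha\in(1,2]$, $g\in\mathcal G_\alpha(B)$ and $n>B$,
$$\int_0^1N_n(g+\theta/n)\,d\theta\le Cn^\gamma.$$

*Proof:* At level $j$, put $k=2^j/\ell\ge1$. By (1), there are at most $Cn^\gamma/k^2$ blocks, and
$$4^je_j=2Bk^{\alpha+2}\le2Bk^4.\tag{2}$$
An interval of length $h$, shifted by $\theta$, contains $h$ integers on average. So the slabs at level $j_0$ contain $\mathcal O(n^\gamma)$ pixels on average.

For the pieces, we use the reflection argument of Hayes and Larman [8], see also [3]. A piece at level $j$ is the set of all lattice points satisfying eight affine inequalities. Four describe the block, two come from the slabs of the block and its parent, and the last two are $0\le x_3\le n$. The *type* of a point records, for each inequality, whether its slack is zero and, if not, which interval $[2^i,2^{i+1})$, $i\in\mathbb Z$, contains it. If two points $x\ne y$ of the piece have the same type, then $2x-y$ also lies in the piece. In that case $x$ is not a vertex of the convex hull.

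Call a point *exceptional* if one of its block slacks lies in $(0,k^{-4}2^j)$, or one of its slab slacks lies in $(0,k^{-4}e_j)$. The block slacks are integers, and the parent slab has height at most $24e_j$. Thus the mean number of exceptional points in the piece is at most $Ck^{-4}4^je_j\le C$, by (2).

For the remaining points, each of these six slacks falls into one of $\mathcal O(\log2k)$ classes. The same holds for the integer slacks $x_3$ and $n-x_3$. Indeed, $|x_3-G(x')|\le1+16e_j$ on the piece. If this bound is at most $n/(2B)$, both slacks lie in $[n/(2B),n]$. Otherwise $2^j\ge cn$, and so $\log n\le C\log2k$.

The hull of a piece therefore has $\mathcal O(\log^82k)$ vertices on average. Summing $n^\gamma k^{-2}\log^82k$ over the levels gives the result. ■

### B. Representation over Delaunay Tetrahedralizations

We can no longer choose the connectivity, so the vertex set alone must keep the simplices that cross the horizon free of other pixels. We will retain *all* pixels in a corridor and, apart from the corners of $\Omega$, none outside it. The width of the corridor depends on arithmetic properties of the slope of the horizon.

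For $r\ge9$, a slope $u\in\mathbb R^2$ and $s>0$, consider the sheared cylinder
$$W_r(u,s)=\{v\in\mathbb R^3:\ |v'|\le s,\ |v_3-u\cdot v'|\le s^2/r\}.$$
Let $\sigma_r(u)$ be the least $s$ for which every translate of $W_r(u,s)$ contains a lattice point. The use of flatness in part (c) below follows the idea of [2].

*Lemma 4:* The function $\sigma_r$ has the following properties.

(a) $\sqrt r/3\le\sigma_r(u)^2\le r$.

(b) $|\sigma_r(u)-\sigma_r(w)|\le r|u-w|/2$.

(c) For every disc $U$ of radius $\varphi>0$, with an absolute constant $C$,
$$\frac1{|U|}\int_U\sigma_r(u)^2\,du\le C\left(\sqrt r+\varphi^{-2}\log r\right).$$

*Proof:* (a) If the lattice translates of the cylinder cover $\mathbb R^3$, its volume $2\pi s^4/r$ is at least $1$. For $s=\sqrt r$, we find a lattice point in any translate by rounding first the horizontal coordinates and then the vertical one.

(b) This follows from $W_r(u,s)\subset W_r(w,s+r|u-w|/2)$.

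(c) Suppose $\omega<s<\sigma_r(u)$. Lemma 2 gives a nonzero $(b,a)\in\mathbb Z^2\times\mathbb Z$ with $a\ge0$ and
$$2s|b+au|+2as^2/r\le\omega.$$
Since $s>\omega$, we have $a\ne0$. Hence $1\le a\le\omega r/s^2$, and $u$ lies in the disc of radius $\omega/(as)<1/a$ about $-b/a$. For each $a$, at most $C(a\varphi+1)^2$ of these discs meet $U$. Summing their areas gives
$$\frac{|\{u\in U:\sigma_r(u)>s\}|}{|U|}\le C\left(\frac r{s^4}+\frac1{\varphi^2s^2}\right).$$
We integrate against $2s\,ds$ over $0<s<\sqrt r$, using the trivial bound $1$ for $s\le\omega r^{1/4}$. ■

Next we choose a function $H$ on $Q$ such that
$$|H-G|\le L\ell^{-2},\qquad|\nabla H|\le L,\qquad\operatorname{Lip}(\nabla H)\le L\ell^{-4},\tag{3}$$
where $L=L(\alpha,B)\ge1$. For $\alpha=2$, take $H=G$. For $\alpha<2$, take a Whitney extension of $g$ and convolve the corresponding $G$ with an even smooth mollifier of radius $\ell$. The Hölder constant of $\nabla G$ is $\mathcal O(n^{1-\alpha})$. Thus the error is $\mathcal O(n^{1-\alpha}\ell^\alpha)$ and the Hessian is $\mathcal O(n^{1-\alpha}\ell^{\alpha-2})$, so (3) follows from (1).

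The construction uses only (3) and the margin $n/B\le G\le n-n/B$. Fix
$$A=40L,\qquad K=A^2B^2/\kappa,\qquad\varepsilon=\kappa/A^2,\qquad r=\varepsilon\ell^4/L.$$
Then $r\le n$. We take $n$ so large that $r\ge9$ and $n/B>K+1+A\sqrt n$. For $\xi\in Q$, define
$$\rho(\xi)=\max\left\{\sigma_r(\nabla H(\xi)),\ \sqrt r-\varepsilon\operatorname{dist}(\xi,\partial Q)\right\},\qquad\tau(\xi)=\rho(\xi)^2/r.$$
We write $\rho(x)=\rho(x')$, $\tau(x)=\tau(x')$ and $t(x)=x_3-H(x')$. By (3), we have $\operatorname{Lip}(\nabla H)\le\varepsilon/r$ and $|H-G|\le1/(3\sqrt r)$. So Lemma 4 gives
$$\operatorname{Lip}(\rho)\le\varepsilon,\qquad1\le\rho\le\sqrt r,\qquad|H-G|\le\tau\le1.\tag{4}$$
For any convex combination $x=\sum_j\mu_jx_j$ of points in $\Omega$, Taylor's formula at $x'$ gives
$$\Big|t(x)-\sum_j\mu_jt(x_j)\Big|\le\frac\varepsilon{2r}\sum_j\mu_j|x_j-x|^2.\tag{5}$$

Our significant pixels are
$$Y=\{y\in X:|t(y)|\le K\tau(y)\}\cup\{0,n\}^3.\tag{6}$$
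By the margin condition, the corridor $|t|\le K\tau$ over $Q$ lies in $\Omega$ and contains no corner. We first show that an empty ball cannot reach far into the inner half of the corridor. The last step of the proof is the standard variance identity for Delaunay triangulations, cf. [13].

*Lemma 5:* Suppose the open ball with centre $z$ and radius $R$ contains no point of $Y$. If $x\in\Omega$ and $|t(x)|\le K\tau(x)/2$, then
$$R^2-|x-z|^2\le64L^2\rho(x)^2.$$

*Proof:* Abbreviate $\rho=\rho(x)$ and $\tau=\tau(x)$. We show that $x$ is a convex combination of lattice points $y$ with $y'\in Q$ and
$$|y'-x'|\le3\rho,\qquad|t(y)-t(x)|\le4L\tau,\qquad|y-x|\le8L\rho.\tag{7}$$

If $\operatorname{dist}(x',\partial Q)<3\rho$, then $\tau\ge(1-3\varepsilon)^2\ge3/4$. The vertices of a unit lattice cube in $\Omega$ containing $x$ then satisfy (7).

Otherwise, let $u=\nabla H(x')$, and use the coordinates $(v',v_3-u\cdot v')$ for $v=y-x$. Choose a lattice point in each of the eight translates of $W_r(u,\rho)$ centred at $(\pm\rho,\pm\rho,\pm\tau)$. This gives one point in each closed octant, so their convex hull contains $x$. They satisfy $|v'|\le3\rho$ and $|v_3-u\cdot v'|\le2\tau$. Hence $|t(y)-t(x)|\le(2+9\varepsilon/2)\tau$ and $|v|\le3\rho+3L\rho+2\tau$, which gives (7).

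By (4) and (7), we have $\tau(y)\ge3\tau/4$ and $|t(y)|\le(K/2+4L)\tau\le K\tau(y)$. So these points belong to $Y$. Writing $x=\sum_j\mu_jy_j$, we conclude that
$$R^2\le\sum_j\mu_j|y_j-z|^2=|x-z|^2+\sum_j\mu_j|y_j-x|^2\le|x-z|^2+64L^2\rho^2.\quad\blacksquare$$

It follows that simplices meeting the horizon are short.

*Lemma 6:* Let $T$ be a simplex of a Delaunay tetrahedralization of $Y$ that contains a point $x_0$ of the horizon. Then every vertex $y$ of $T$ satisfies $|y-x_0|\le A\rho(x_0)$, and $y$ is not a corner of $\Omega$.

*Proof:* Let $\rho_0=\rho(x_0)$ and $\tau_0=\tau(x_0)$, so that $|t(x_0)|\le\tau_0$ by (4). Suppose that $d=|y-x_0|>A\rho_0$. Then
$$|t(y)|\le\frac{4Kd^2}{A^2r}.\tag{8}$$
For $y$ in the corridor, this follows from $\rho(y)\le\rho_0+\varepsilon d\le2d/A$. For a corner, it follows from $|t(y)|\le n$, $d\ge n/B$, $r\le n$ and $K\ge A^2B^2$.

Put
$$\lambda=\frac{A^2\rho_0^2}{16d^2}<\frac1{16},\qquad x=(1-\lambda)x_0+\lambda y.$$
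Then $|x-x_0|\le A\rho_0/16$, and so $|\rho(x)-\rho_0|\le\rho_0/16$. From (5) and (8), we obtain
$$|t(x)|\le\tau_0+\frac K4\tau_0+\frac{\varepsilon A^2}{32}\tau_0\le\frac K2\tau(x).$$

Let $z$ and $R$ be the circumcentre and circumradius of a Delaunay tetrahedron containing $T$. Its closed circumball contains $x_0$ and $y$, so
$$R^2-|x-z|^2\ge\lambda(1-\lambda)d^2>93L^2\rho_0^2.$$
But Lemma 5 bounds the left side by $64L^2(17\rho_0/16)^2<73L^2\rho_0^2$. This contradiction proves $d\le A\rho_0$. Since $A\rho_0\le A\sqrt n<n/B$, the vertex $y$ is not a corner. ■

A short simplex may still leave the corridor, which is not convex. It could then contain a discarded pixel while having vertices on both sides of the horizon. Lemma 1 excludes this.

*Proposition 1:* Every Delaunay tetrahedralization of the set $Y$ in (6) is lossless for $f$, and
$$|Y|\le\frac Cr\int_Q\sigma_r(\nabla H(\xi))^2\,d\xi,\tag{9}$$
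where $C$ depends only on $L$ and $B$.

*Proof:* Let $T$ be the carrier of a pixel in $X\setminus Y$, so that $\dim T\ge1$. It suffices to show that $T$ misses the horizon, since then $f$ is affine on $T$.

Suppose that $x_0\in T$ lies on the horizon, and let $\rho_0,\tau_0$ be as before. By Lemma 1, the relative interior of $T$ contains a pixel $w$ with all barycentric coordinates at least $\kappa$. Subtracting $\kappa$ times the coordinates of $x_0$, we can write
$$w=\kappa x_0+\sum_j\mu_jy_j,\qquad\mu_j\ge0,\qquad\sum_j\mu_j=1-\kappa,$$
where the $y_j$ are the vertices of $T$. By Lemma 6, they lie in the corridor, and the variance of this convex combination is at most $A^2\rho_0^2$. Moreover, $|\rho-\rho_0|\le\varepsilon A\rho_0\le\kappa\rho_0/40$ on $T$. Hence
$$(1-\kappa/4)\tau_0\le\tau\le(1+\kappa/4)\tau_0\quad\text{on }T.$$
Using (5) and $\kappa K\ge4$, we get
$$|t(w)|\le2\tau_0+(1-\kappa)(1+\kappa/4)K\tau_0\le(1-\kappa/4)K\tau_0\le K\tau(w).$$
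Thus $w\in Y$. This is impossible, because a vertex cannot lie in the relative interior of a simplex of positive dimension.

It remains to count $Y$. For $\xi\in Q$, let $m(\xi)$ be the number of corridor pixels $y$ with $|y'-\xi|\le\rho(y)$. Each such pixel is counted on a set of area at least $\pi\rho(y)^2/4$, on which $\rho(y)/2\le\rho(\xi)\le2\rho(y)$. Therefore
$$|Y|\le8+C\int_Qm(\xi)\rho(\xi)^{-2}\,d\xi.$$

Let $W=W_r(\nabla H(\xi),\rho(\xi))$. The pixels counted by $m(\xi)$ lie in $(\xi,H(\xi))+5KW$. Since $W+\mathbb Z^3=\mathbb R^3$, the body $W$ contains a measurable fundamental domain of $\mathbb Z^3$. Its translates by these pixels are disjoint, have volume $1$, and lie in a translate of $(5K+1)W$. Hence $m(\xi)\le C\rho(\xi)^4/r$, and $|Y|\le8+C\int_Q\tau$.

The second term in the definition of $\rho$ is positive only on a set of area at most $4n\sqrt r/\varepsilon\le Cn^2/\sqrt r$, and $\tau\le1$ there. By Lemma 4(a), this contribution and the eight corners are absorbed by the right side of (9). ■

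We can now state the main result. Let $g_u(\xi)=g(\xi)+u\cdot\xi$ denote the tilted horizon. We call a disc $U=\{|u|\le\varphi\}$ *admissible* if
$$\ell^{-1}\sqrt{\log n}\le\varphi\le1/(4B).$$

*Theorem 2:* Let $\alpha\in(1,2]$ and $g\in\mathcal G_\alpha(B)$.

(a) For every admissible disc $U$,
$$\frac1{|U|}\int_UD_n(g_u)\,du\le Cn^\gamma.$$

(b) If $g$ is twice continuously differentiable and $\det\nabla^2g\ne0$ on $[0,1]^2$, then $D_n(g)\le C_g\,n^{3/2}$ for all $n\ge2$, where $C_g$ depends only on $g$.

*Proof:* (a) The functions $G+u\cdot\xi$ and $H+u\cdot\xi$ satisfy (3) and the margin condition with $L+1$ and $2B$ in place of $L$ and $B$. So Proposition 1 applies to all $u\in U$ with one value of $r$, which is a constant multiple of $\ell^4$. Apply Lemma 4(c) to the discs $\nabla H(\xi)+U$. By Fubini's theorem, the mean is at most
$$\frac{Cn^2}r\left(\sqrt r+\varphi^{-2}\log r\right)\le Cn^2/\ell^2=Cn^\gamma.$$

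(b) Take $\alpha=2$ and $H=G$, enlarging $B$ if necessary. The map $\nabla g$ is locally injective. By compactness, its multiplicity is bounded and its Jacobian is bounded away from zero. A change of variables and Lemma 4(c) give
$$\int_Q\sigma_r(\nabla G(\xi))^2\,d\xi\le C_g\,n^2\sqrt r\qquad\text{for all }r\ge9.\tag{10}$$
In (9), $r$ is now a constant multiple of $n$, and the assertion follows. ■

## IV. Lower Bounds

In this section, we assume that $p-q$ has no zero in $[0,1]^3$, as is the case for binary videos.

*Lemma 7:* Every lossless tetrahedralization has the following properties.

(a) If a pixel is lower (upper), then all pixels in its carrier are lower (upper).

(b) Suppose all lower pixels lie in a closed half-space, and those on its boundary plane $\Pi$ are congruent to each other modulo $2\mathbb Z^3$. Then every lower pixel in $\Pi$ is a vertex.

*Proof:* (a) Let $x=\sum_j\lambda_jy_j$, with all $\lambda_j>0$, be a lower pixel written in its carrier. The interpolation error at $x$ is the sum of $\lambda_j(q-p)(y_j/n)$ over the upper vertices $y_j$. These terms are nonzero and have one sign, so there are no upper vertices. The same argument applies to upper pixels. Any other pixel in the carrier of $x$ has a face of it as its own carrier, and so lies on the same side as $x$.

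(b) Let $x\in\Pi$ be a lower pixel that is not a vertex. By (a), its carrier lies in $\Pi$. Let $y$ be one of its vertices. The lattice point next to $x$ on $[x,y]$ differs from $x$ by a primitive vector. It is therefore not congruent to $x$, and so it is upper. This contradicts (a). ■

*Theorem 3:* Let $\alpha\in(1,2]$, let $B$ exceed a suitable absolute constant, and suppose that $p-q$ has no zero in $[0,1]^3$. The following hold for all sufficiently large $n$. In (a)–(c), the function $g$ may depend on $n$.

(a) If $n$ is even, some $g\in\mathcal G_\alpha(B)$ has $N_n(g)\ge n^2/4$.

(b) Some $g\in\mathcal G_\alpha(B)$ has $\int_0^1N_n(g+\theta/n)\,d\theta\ge cn^\gamma$.

(c) For each admissible $U$, some $g\in\mathcal G_\alpha(B)$ has $|U|^{-1}\int_UD_n(g_u)\,du\ge cn^\gamma/\log n$.

(d) If a fixed $g$ as in Theorem 2(b) has definite Hessian, then $N_n(g)\ge c_g\,n^{3/2}$ with $c_g>0$.

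*Proof:* In (a)–(c), $G$ is a plane of small slope near height $n/2$, plus a small perturbation with gradient $\mathcal O(\ell^{-3})$ and Hessian $\mathcal O(\ell^{-4})$. The Hölder constant of $\nabla G$ is then $\mathcal O(\ell^{-\alpha-2})$. All these constants are absolute, so $g\in\mathcal G_\alpha(B)$ by (1).

(a) Let $G(\xi)=n/2+n^{-2}(\cos\pi\xi_1+\cos\pi\xi_2-2)$. All lower pixels satisfy $x_3\le n/2$. A pixel with $x_3=n/2$ is lower exactly when $x_1$ and $x_2$ are even. Now apply Lemma 7(b).

(b) Let $m=\lceil\ell\rceil\ge8$. Choose a smooth $2\mathbb Z^2$-periodic function $\psi$ with values in $[0,1/2]$, equal to $1/2$ on $[1/4,3/4]^2$ and zero outside $(0,1)^2+2\mathbb Z^2$. Put
$$\Lambda\xi=\left(\frac{m\xi_1+\xi_2}{m^2},\frac{\xi_2}m\right),\qquad G(\xi)=\lfloor n/2\rfloor+\frac{m\xi_1+\xi_2+\psi(\Lambda\xi)}{m^2}.$$
A pixel $x$ is lower for $G+\theta$ if and only if the integer
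$$\nu(x)=m^2(x_3-\lfloor n/2\rfloor)-mx_1-x_2$$
is at most $m^2\theta+\psi(\Lambda x')$.

Suppose that $k-1/2<m^2\theta<k$ for an integer $k$. Then all lower pixels satisfy $\nu\le k$. The map $x\mapsto\Lambda x'$ is an affine bijection from the lattice points with $\nu=k$ onto the coset $(-k/m^2,-k/m)+\mathbb Z^2$. Writing $-k$ modulo $m^2$ in base $m$, we see that this coset contains a point $z_0\in[1/4,3/4]^2$ for at least $1/16$ of the residues $k$.

For such $k$, a pixel with $\nu=k$ is lower exactly when $\Lambda x'\in z_0+2\mathbb Z^2$. There are at least $cn^2/m^2$ of these pixels, and they are congruent modulo $2\mathbb Z^3$. By Lemma 7(b), $N_n(g+\theta/n)\ge cn^\gamma$ on a set of shifts of measure at least $1/32$.

(c) Let $r=\ell^4$ and $s=C_1\ell$. By Lemma 4(c), the absolute constant $C_1$ can be chosen so that $\sigma_r(u)\le s$ on at least half of $U$. Take $M\ge cn^\gamma$ disjoint discs of radius $2s$ in $Q$, with centres $\xi_j$. Let $\chi$ be a smooth function equal to $1$ on the unit disc and supported in the open disc of radius $2$. For $\beta\in\{0,1\}^M$, put
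$$G_\beta(\xi)=\frac n2+\frac{3s^2}r\sum_j\beta_j\,\chi\!\left(\frac{\xi-\xi_j}s\right).$$

Fix $u\in U$ with $\sigma_r(u)\le s$. For each $j$, there is a pixel $x$ with $|x'-\xi_j|\le s$ and
$$s^2/r\le x_3-n/2-u\cdot x'\le3s^2/r.$$
It is lower for the tilted horizon exactly when $\beta_j=1$. So the $2^M$ sampled videos are distinct.

A lossless Delaunay spline is determined by its vertices and by the side on which each vertex lies. Thus at most $(2|X|+1)^N$ of these videos can be represented with at most $N$ vertices. It follows that at least half of them require $cM/\log n$ or more vertices. Averaging over $u$ and $\beta$ yields a suitable $\beta$.

(d) Here all constants may depend on $g$. We treat a negative definite Hessian. The positive definite case follows by exchanging the two sides.

By (10) with $r=n$, we can choose $s=C_1n^{1/4}$ so that the set
$$E=\{\xi\in Q:\ \sigma_n(\nabla G(\xi))\le s,\ \operatorname{dist}(\xi,\partial Q)\ge s\}$$
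has area at least $n^2/2$. For $\xi\in E$, let $a$ be the first-order Taylor polynomial of $G$ at $\xi$. Then
$$a(\eta)-C_2|\eta-\xi|^2/n\le G(\eta)\le a(\eta)-c_2|\eta-\xi|^2/n\qquad\text{for }\eta\in Q.$$
The translate of $W_n(\nabla G(\xi),s)$ centred at $(\xi,G(\xi)-(C_2+2)s^2/n)$ contains a pixel $x$. This pixel lies strictly below the horizon and satisfies $x_3-a(x')\ge-(C_2+3)s^2/n$. Some vertex $y$ of its carrier satisfies the same affine inequality. By Lemma 7(a), $y$ is lower, and so $c_2|y'-\xi|^2\le(C_2+3)s^2$.

Hence discs of radius $Cs$ about the projected vertices cover $E$. This requires at least $cn^2/s^2\ge c_g\,n^{3/2}$ vertices. ■

In particular, both $N_n(g)$ and $D_n(g)$ have the exact order $n^{3/2}$ for twice continuously differentiable horizons with definite Hessian. We have not determined whether this order is necessary for every saddle, whether the logarithm in Theorem 3(c) can be removed for $\alpha<2$, or whether sub-pixel shifts alone suffice in Theorem 2(a). The constants inherited from Lemma 1 are very large, so (6) establishes an asymptotic bound and is not proposed as a practical selection rule.
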